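# The value of the relative degree for continuous-time pole estimation under white input and fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enforcing a known relative degree $r$ makes the indirect approach to continuous-time system identification asymptotically efficient. In this paper we ask how much accuracy this gives to the estimated poles. We consider stable systems of order $n$ with simple poles, a white zero-order hold input and white Gaussian measurement noise, in the fast-sampling limit. The fraction of asymptotic variance removed from each pole is given by a determinant formula that does not involve the zeros. For $r=2$ these fractions add up to exactly $1/2$. In general their sum lies between $(r-1)/8$ and $(r-1)^2$, whatever the order and the pole locations, and both growth rates occur. If the poles have comparable moduli and damping bounded away from zero, the variance of every pole is multiplied by $\exp(-\Theta(r^2/n))$. For small positive sampling periods, we give an error bound that is uniform in the order.

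## I. Introduction

Continuous-time (CT) models are often identified for the sake of their poles, which give the time constants and resonances of a physical system. In the indirect approach, a discrete-time (DT) model is fitted by the prediction error method (PEM) and converted to continuous time. The result generically has relative degree one, even when the true relative degree is known to be larger.

González, Rojas and Welsh [1] corrected this by a weighted projection based on indirect PEM [2]. They showed that their estimator is asymptotically efficient, and that enforcing a larger valid relative degree cannot increase its asymptotic covariance. Later, Pan et al. [3] derived the Cramér–Rao bound for CT output error models and proved that the simplified refined instrumental variable method (SRIVC) attains it. These results allow the covariance to be computed for a given system, but they do not say how large the improvement can be or must be.

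The structure of variance errors has mostly been studied in discrete time. Exact expressions are available for frequency responses [4] and for poles and zeros [5], and they can be interpreted as orthogonal projections [6]. A weighted integral of the frequency response variance is determined by the number of parameters [7], so it falls by $r-1$ units when the relative degree is enforced. This suggests that about $r-1$ poles should benefit. However, pole errors are correlated, and a parameter count gives no upper bound on the number of poles that one constraint can improve.

In this paper we show that, for white input and fast sampling, there is a bound independent of the order, and that it is quadratic in $r$. We also prove a lower bound that holds for all pole locations. For well damped poles of comparable size, we determine the improvement of each pole up to constants in the exponent. It becomes significant when $r$ is of order $\sqrt n$, although only a vanishing fraction of the parameters has then been removed. The projection viewpoint is that of [4]–[6]. To our knowledge, the bounds are new.

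Section II formulates the problem, and Section III expresses the improvement as a projection. The main results are proved in Section IV. Section V gives an example, and Section VI concludes the paper.

## II. Problem formulation

Consider the real, stable system

$$
G_0(s)=\frac{\beta_{n-r}s^{n-r}+\dots+\beta_0}{s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0}=\sum_{j=1}^n\frac{c_j}{s+p_j},\tag{1}
$$

where $2\le r\le n$, the $p_j$ are distinct, $\operatorname{Re}p_j>0$ and $c_j\ne0$. Note that $\alpha_{n-1}=\sum_j\operatorname{Re}p_j$. Throughout, $k:=r-1$ is the number of constraints.

The input is a Gaussian white sequence applied through a zero-order hold of period $h$, with $h|\operatorname{Im}p_j|<\pi$. We measure $N$ output samples in Gaussian white noise that is independent of the input.

Let $\hat\theta_c=[\hat\beta_{n-1}\ \dots\ \hat\beta_0\ \ \hat\alpha_{n-1}\ \dots\ \hat\alpha_0]^\top$ be the CT equivalent of the DT PEM estimate of order $n$. The estimator of [1] is

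$$
\tilde\theta_c=\arg\min_\theta\,(\hat\theta_c-\theta)^\top\hat\Sigma^{-1}(\hat\theta_c-\theta)\quad\text{s.t.}\quad[\,I_k\ \ 0\,]\,\theta=0,\tag{2}
$$

where $\hat\Sigma$ is a consistent estimate of the asymptotic covariance $\Sigma$ of $\hat\theta_c$.

We use the standard asymptotic theory of PEM [8, Ch. 9]. Namely, $\sqrt N(\hat\theta_c-\theta_c^0)$ converges in distribution to $\xi\sim\mathcal N(0,\Sigma)$, and $\delta^\top\Sigma^{-1}\delta$ is a constant multiple of $\|dH(\delta)\|_2^2$. Here $\theta_c^0$ is the true parameter vector, and $dH$ is the differential at $\theta_c^0$ of the zero-order hold equivalent $H(z)$. Solving (2) then shows that $\sqrt N(\tilde\theta_c-\theta_c^0)$ converges to $\xi-\mathbb E[\xi\mid\xi_1,\dots,\xi_k]$.

Let $\hat p_j$ and $\tilde p_j$ be the two resulting estimates of $p_j$, and let AsVar denote the mean square modulus of the limiting normalised error. We define the *gain* of the $j$-th pole, its fast-sampling limit and the *total gain* by

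$$
\eta_j(h)=1-\frac{\operatorname{AsVar}\tilde p_j}{\operatorname{AsVar}\hat p_j},\qquad\eta_j=\lim_{h\to0}\eta_j(h),\qquad\Gamma=\sum_{j=1}^n\eta_j.\tag{3}
$$

Our goal is to determine their size. Since $1-\eta_j(h)$ is a ratio of Cramér–Rao bounds, the answer also applies to efficient direct methods such as SRIVC [3].

## III. The gain as an orthogonal projection

Let $X=(x_1,\dots,x_M)$ be a list of numbers $x_i=\sigma_i+\mathrm i\omega_i$ with $\sigma_i>0$, repetitions being allowed. Put $D_X(s)=\prod_i(s+x_i)$, and equip $\mathcal K_X=\{P/D_X:\deg P<M\}$ with the $\mathcal H_2$ inner product.

Define $b\in\mathbb R^M$ by $b_i=\sqrt{2\sigma_i}$. Let $A$ be the lower triangular matrix with $A_{ii}=x_i$ and $A_{il}=b_ib_l$ for $l<i$. Then $A+A^*=bb^*$, and the entries of $(sI+A)^{-1}b$ are the Takenaka–Malmquist functions

$$
f_i(s)=\frac{b_i}{s+x_i}\prod_{l<i}\frac{s-\bar x_l}{s+x_l},\tag{4}
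$$

which form an orthonormal basis of $\mathcal K_X$ [9]. Hence $(A,b)$ is controllable, and reordering $X$ amounts to a unitary change of coordinates. Each $x_i$ has a unit eigenvector $v_i$, unique up to phase. If $x_i$ is placed last, $v_i$ is the last coordinate vector.

We need two further facts about $A$. First, orthonormalising $b,Ab,\dots$ gives a basis $q_0,\dots,q_{M-1}$ in which $A$ is Hessenberg. Since $A+A^*=\|b\|^2q_0q_0^*$, it takes the classical Schwarz form

$$
Aq_m=a_{m+1}q_{m+1}+\lambda_mq_m-a_mq_{m-1},\qquad a_1,\dots,a_{M-1}>0,\tag{5}
$$

with $q_{-1}=q_M=0$.

Second, $A-\mathrm i\operatorname{diag}(\omega_i)$ is the compression of the integration operator on $L^2[0,\|b\|^2]$ to the normalised indicators of consecutive intervals of lengths $b_i^2$. That operator has singular values $2\|b\|^2/((2m-1)\pi)$. Therefore the $m$-th largest singular value of $A$ satisfies

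$$
s_m(A)\le\max_i|\omega_i|+\|b\|^2/m.\tag{6}
$$

Returning to (1), put $\rho_j=\frac2h\tanh\frac{hp_j}2$ and

$$
X_h=(\rho_1,\rho_1,\dots,\rho_n,\rho_n),\qquad X_0=(p_1,p_1,\dots,p_n,p_n).
$$

For these lists, the index $j$ refers to either copy of the $j$-th pole.

**Lemma 3.1.** *Let $h\sum_j|p_j|\le1$, and let $(A,b)$ be built from $X_h$. Then $\eta_j(h)=\|\Pi_hv_j\|^2$, where $\Pi_h$ is the orthogonal projector onto the span of $g_0(A)b,\dots,g_{k-1}(A)b$, and*

$$
g_m(x)=\frac1x\Big(\frac2h\operatorname{artanh}\frac{hx}2\Big)^{m+1}.
$$

*Proof.* The zero-order hold equivalent of (1) is

$$
H(z)=\sum_j\frac{c_j}{p_j}\,\frac{1-e^{-p_jh}}{z-e^{-p_jh}}.
$$

Substituting $z=(2+sh)/(2-sh)$ gives

$$
H(z)=(1-sh/2)\,G_h(s),\qquad G_h(s)=\sum_j\frac{c_j\rho_j/p_j}{s+\rho_j}.
$$

The same substitution in the norm integral gives $\|dH\|_2^2=h\|dG_h\|_2^2$.

Since $c_j\neq0$, the differential $dG_h$ maps $\mathbb R^{2n}$ bijectively onto the real rational functions in $\mathcal K_{X_h}$. Thus $dG_h(\xi)$ is an isotropic Gaussian element of that real space. Represent each linear functional $\ell$ by the vector $(\ell(f_i))_i$. The covariance of two functionals of $dG_h(\xi)$ is then a fixed multiple of the inner product of their vectors.

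Let $\ell_g(f)$ be the sum of the residues of $g(-s)f(s)$ at the poles of $f$. Its vector is $g(A)b$. We have $\ell_{g_m}(G_h)=\sum_jc_jp_j^m$, and for $m<k$ these are, up to sign, the first $k$ Markov parameters of the CT model. They are related to $\beta_{n-1},\dots,\beta_{n-k}$ by an invertible triangular matrix, and both sets vanish at $\theta_c^0$. Conditioning on $\xi_1,\dots,\xi_k$ is therefore the same as conditioning on $\ell_{g_m}(dG_h(\xi))$ for $m<k$.

Finally, if $dG_h=P/D_{X_h}$, then $dp_j$ is a nonzero multiple of $P(-\rho_j)$. This functional is $\pm\ell_g$ with $g(x)=\det(xI-A)/(x-\rho_j)$. By the Cayley–Hamilton theorem, its vector is a multiple of $v_j$. The fraction of its variance removed by the conditioning is thus $\|\Pi_hv_j\|^2$. ∎

## IV. The accuracy gained by enforcing the relative degree

As $h\to0$, $g_m(x)$ tends to $x^m$. For any list $X$ we therefore define

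$$
\mathcal C_X=[\,b\ \ Ab\ \cdots\ A^{k-1}b\,],\qquad R_X=\mathcal C_X^\top\overline{\mathcal C_X},\qquad\Delta(X)=\det R_X.
$$

The matrix $R_X$ is a boundary Schwarz–Pick matrix (see, e.g., [10]), and it does not depend on the ordering of $X$. Its determinant is positive if $M\ge k$ and zero otherwise.

For $M\ge k$, let $\Pi$ be the orthogonal projector onto the range of $\mathcal C_X$, and put $Q=I-\Pi$ and $w_i(X)=\|\Pi v_i\|^2$. If $x_i$ is placed last, removing it from the list deletes the last row of $\mathcal C_X$. The matrix determinant lemma then gives

$$
1-w_i(X)=\Delta(X\setminus i)/\Delta(X).\tag{7}
$$

To compute $\Delta$, let

$$
F_X(y)=\prod_i\frac{1+\bar x_iy}{1-x_iy}=\sum_{m\ge0}F_my^m=\exp\sum_{l\ge1}\tau_ly^l,\qquad\tau_l=\sum_i\frac{x_i^l-(-\bar x_i)^l}{l}.
$$

We write $X\cup Y$ for the concatenation of two lists, and $\check R=JR^\top J$ with $J=\operatorname{diag}(1,-1,1,\dots)$.

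**Lemma 4.1.** *For all lists $X$ and $Y$,*

$$
\Delta(X)=\det[F_{k+l-m}]_{l,m=0}^{k-1},\qquad\Delta(X\cup Y)=\det(R_X+\check R_Y).\tag{8}
$$

*In particular, $\Delta$ is a fixed polynomial in $\tau_1,\dots,\tau_{2k-1}$, homogeneous of weight $k^2$ when $\tau_l$ has weight $l$.*

*Proof.* By (4), the $i$-th entry of $(I-yA)^{-1}b$ is $b_iF_{(x_1,\dots,x_{i-1})}(y)/(1-x_iy)$. A telescoping sum shows that $R_X$ is the leading $k\times k$ block of Taylor coefficients of

$$
\mathcal R_X(y,z)=\frac{F_X(y)/F_X(-z)-1}{y+z}.\tag{9}
$$

Multiplying (9) by a power series in $y$ alone or in $z$ alone, with constant term one, preserves the determinant of this block.

Multiplication by $F_X(-z)$ gives $\sum_{l,m}F_{l+m+1}y^l(-z)^m$, and reversing the columns yields the first formula. Multiplying $\mathcal R_{X\cup Y}$ by $F_Y(-z)/F_Y(y)$ gives $\mathcal R_X(y,z)+\mathcal R_Y(-z,-y)$, which yields the second. ∎

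The next lemma says that the poles compete for the information in the constraints.

**Lemma 4.2.** *Adding an entry to a list of length at least $k$ does not increase the weight $w_i$ of any existing entry.*

*Proof.* Let $X$ be the enlarged list and $x_l$ the new entry. By (7), we must show that

$$
\Delta(X\setminus\{i,l\})/\Delta(X)\le(1-w_i)(1-w_l),
$$

where the weights are those of $X$. By continuity we may assume $x_i\ne x_l$. Place these two entries last. The columns of $V=[v_i\ v_l]$ then span the last two coordinates, so the left side equals $\det(V^*QV)/\det(V^*V)$.

Since $Qb=0$, we have

$$
QA+A^*Q=QA\Pi+(QA\Pi)^*,\qquad QA\Pi=a_kq_kq_{k-1}^*.\tag{10}
$$

Hence $QA+A^*Q$ has at most one positive and one negative eigenvalue, and $\det V^*(QA+A^*Q)V\le0$. As $v_i$ and $v_l$ are eigenvectors of $A$, this reads

$$
|v_i^*Qv_l|^2\ge\kappa(1-w_i)(1-w_l),\qquad\kappa=\frac{4\sigma_i\sigma_l}{|\bar x_i+x_l|^2}<1.
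$$

In the same way, $\det V^*(A+A^*)V=0$ gives $|v_i^*v_l|^2=\kappa$. Thus $\det(V^*QV)\le(1-\kappa)(1-w_i)(1-w_l)$ and $\det(V^*V)=1-\kappa$. ∎

Let $Y$ be a sublist of $X$. Removing or duplicating its entries one at a time, we obtain

$$
\frac{\Delta(X\setminus Y)}{\Delta(X)}\ \le\ \prod_{i\in Y}\big(1-w_i(X)\big)\ \le\ \frac{\Delta(X)}{\Delta(X\cup Y)}.\tag{11}
$$

### A. A formula for the gain

The assumptions of Section II are in force in all the theorems below.

**Theorem 4.1.** *The limit in (3) exists, does not depend on the zeros of $G_0$, and equals*

$$
\eta_j=1-\Delta(X_0\setminus j)/\Delta(X_0),
$$

*where one copy of $p_j$ is removed. Moreover, there are $\varepsilon_r,C_r>0$, depending only on $r$, such that*

$$
|\eta_j(h)-w_j(X_h)|\le C_r\,\varepsilon^2\,w_j(X_h)\qquad\text{whenever }\ \varepsilon:=h\sum_l|p_l|\le\varepsilon_r.\tag{12}
$$

*Proof.* Since $X_h\to X_0$, the first claim follows from (7) and (12). In proving (12), all implied constants depend only on $r$.

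Take $\varepsilon\le1$, so that $|\rho_l|\le2|p_l|$. Choose the time unit so that $\sum_l|p_l|=1/10$. Then $h=10\varepsilon$, and (6) gives $\|A\|\le1$ for the list $X_h$. In particular, all coefficients in (5) have modulus at most one.

Put $d_0=1$, $d_m=a_1\cdots a_m$ and $\chi_m=\|b\|d_mq_m$. Then $\chi_0=b$ and

$$
A\chi_m=\chi_{m+1}+\lambda_m\chi_m-a_m^2\chi_{m-1}.
$$

In the norm $\|\sum_iy_i\chi_i\|_*=\sum_i3^i|y_i|$ we therefore have $\|A^lb\|_*\le9^l$. The Taylor coefficients of $g_m(x)-x^m$ are nonnegative, so for $m<k$,

$$
\|g_m(A)b-A^mb\|_*\le g_m(9)-9^m=O(\varepsilon^2).
$$

The matrix expressing $b,\dots,A^{k-1}b$ in terms of $\chi_0,\dots,\chi_{k-1}$ is unit triangular with $O(1)$ entries, so its inverse is also $O(1)$. By elimination, for small $\varepsilon$ the range of $\Pi_h$ has a basis

$$
q_m'=q_m+\sum_{i\ge k}e_{im}\frac{d_i}{d_m}q_i\quad(m<k),\qquad\sum_{i\ge k}3^i|e_{im}|=O(\varepsilon^2).
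$$

Since $d_i\le d_m$, its Gram matrix is $I+O(\varepsilon^4)$.

Now let $u_i=q_i^*v_j$ and $w=w_j(X_h)=\sum_{i<k}|u_i|^2$. The eigenvector equation gives

$$
a_{i+1}|u_{i+1}|\le2|u_i|+a_i|u_{i-1}|,
$$

the last term being absent for $i=0$. By induction, $(d_i/d_{k-1})|u_i|\le3^i\sqrt w$ for $i\ge k-1$. As $d_m\ge d_{k-1}$ for $m<k$, it follows that $|v_j^*(q_m'-q_m)|=O(\varepsilon^2)\sqrt w$. Hence $\|\Pi_hv_j\|^2=w\,(1+O(\varepsilon^2))$, and Lemma 3.1 gives (12). ∎

### B. The total gain

**Theorem 4.2.** *For every order $n\ge r$ and all pole locations,*

$$
\frac{r-1}8\le\Gamma\le(r-1)^2.\tag{13}
$$

*If the poles are real, or if $r\le3$, then*

$$
\frac{r-1}2\le\Gamma\le\frac{(r-1)^2}2.\tag{14}
$$

*For $r=2$ we have $\eta_j=\operatorname{Re}p_j/(2\alpha_{n-1})$ and $\Gamma=1/2$.*

*Proof.* We bound $W=\sum_iw_i(X)$ for an arbitrary list $X$ of length at least $k$. For $X=X_0$ we have $W=2\Gamma$.

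*Upper bound in (13).* Form a random sublist $Y_t$ by selecting each entry independently with probability $t$, and let

$$
\phi(t)=\mathbb E\,\Delta(X\setminus Y_t)/\Delta(X).
$$

Each $\tau_l(X\setminus Y_t)$ is affine in the selection indicators. By Lemma 4.1, $\phi$ is thus a real polynomial of degree at most $k^2$, however long the list is. Also $\phi(0)=1$, and (11) gives

$$
0\le\phi(t)\le\prod_i(1-tw_i)\le e^{-Wt},\qquad0\le t\le1.
$$

We now use an argument from the theory of fast decreasing polynomials (cf. [11]). The function

$$
\Phi(\zeta)=\zeta^{k^2}\,\phi\Big(\frac{2-\zeta-\zeta^{-1}}4\Big)\,e^{W(1-\zeta)/2}
$$

is entire. On the unit circle the argument of $\phi$ is $t=(1-\operatorname{Re}\zeta)/2$, so $|\Phi|=\phi(t)e^{Wt}\le1$ there. By the maximum principle, $\Phi\le1=\Phi(1)$ on $[0,1]$. Therefore $0\le\Phi'(1)=k^2-W/2$, that is, $W\le2k^2$.

*Lower bound in (13).* Let $Y$ consist of the entries with $w_i\le1/2$, and let $m$ be the number of other entries.

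Since $\det(\check R_X-\lambda R_X)=\det(R_X-\lambda\check R_X)$, the spectrum of $R_X^{-1/2}\check R_XR_X^{-1/2}$ is invariant under $\lambda\mapsto1/\lambda$, with multiplicities. So at least $k/2$ of its eigenvalues are at least one. Placing $Y$ first in $X$ shows that $R_X-R_Y$ has rank at most $m$. By interlacing, the positive semidefinite matrix $R_X^{-1/2}\check R_YR_X^{-1/2}$ has at least $k/2-m$ eigenvalues that are at least one.

Using (8), (11) and the inequality $(1-w)^{-1}\le4^w$ on $[0,1/2]$, we get

$$
2^{k/2-m}\le\frac{\Delta(X\cup Y)}{\Delta(X)}\le\prod_{i\in Y}4^{w_i}.
$$

Hence $k/2\le m+2\sum_{i\in Y}w_i\le2W$, that is, $W\ge k/4$.

*Proof of (14).* Fix the $\omega_i$ and regard $\Delta$ as a polynomial of degree at most $k^2$ in the $\sigma_i$. We claim that in the stated cases its coefficients are nonnegative.

For $k=1$, (8) gives $\Delta=2\sum_i\sigma_i$, which also proves the last assertion of the theorem. For $k=2$ it gives $\Delta=\tau_2^2-\tau_1\tau_3+\tau_1^4/12$, that is,

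$$
\frac\Delta4=\sum_{i<l}\sigma_i\sigma_l(\omega_i-\omega_l)^2+\frac13\Big(\sum_i\sigma_i\Big)\Big[\Big(\sum_i\sigma_i\Big)^3-\sum_i\sigma_i^3\Big].\tag{15}
$$

For real lists, the claim is the classical positivity of supersymmetric Schur functions [12]. Indeed, by (8), $\Delta$ is a minor of $\prod_i(I+\sigma_iZ)(I-\sigma_iZ)^{-1}$, where $Z$ is the lower shift matrix of size $2k$. Each factor is a product of matrices that differ from the identity by one subdiagonal entry $\sigma_i$. Their minors are $0$, $1$ or $\sigma_i$, so the Cauchy–Binet formula proves the claim.

By the definition of $F_X$, removing $x_i$ is the same as setting $\sigma_i=0$. Thus

$$
W\Delta=\sum_i\big(\Delta-\Delta|_{\sigma_i=0}\big),
$$

and this sum counts each monomial of $\Delta$ once for every distinct variable it contains. A monomial contains at most $k^2$ variables. It contains at least $k$, because $\Delta$ vanishes on shorter lists. Hence $k\le W\le k^2$. ∎

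**Remark 4.1.** By (13), at most $2(r-1)^2$ poles can have their variance halved, however large the system is. The proof also applies to $X_h$. Hence, by (12), the bounds (13) and (14) hold for $\sum_j\eta_j(h)$ up to factors $1\pm C_r\varepsilon^2$ whenever $\varepsilon\le\varepsilon_r$.

Next we show that both ends of (14) are approached for every $r$. In particular, neither exponent in (13) can be improved.

**Theorem 4.3.** *Fix $r$.*

*(i) If $\delta=\max_j|p_j|/\alpha_{n-1}$ tends to zero along a sequence of systems, then, uniformly in $j$,*

$$
\eta_j=\frac{(r-1)^2}2\,\frac{\operatorname{Re}p_j}{\alpha_{n-1}}\,\big(1+O(\delta)\big),\qquad\text{so that}\qquad\Gamma\to\frac{(r-1)^2}2.
$$

*(ii) If the poles have fixed, distinct imaginary parts, and their real parts are multiplied by a common factor $t\to0$, then $\Gamma\to(r-1)/2$.*

*Proof.* (i) Choose the time unit so that $\tau_1=4\alpha_{n-1}=1$. The entry $x_i$ contributes $\int_{-\bar x_i}^{x_i}y^{l-1}dy$ to $\tau_l$. This equals $2\sigma_i$ for $l=1$, and has modulus at most $2\sigma_i\delta^{l-1}$ in general. Hence, for both $X_0$ and $X_0\setminus i$, the vector $(\tau_l)$ is $(1,0,\dots,0)+O(\delta)$.

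At $(1,0,\dots,0)$, the function (9) becomes $\int_0^1e^{(y+z)t}dt$. The value $c$ of $\Delta$ at this point is therefore the Gram determinant of the functions $t^m/m!$, $m<k$, on $[0,1]$, so $c>0$. By homogeneity, $\partial\Delta/\partial\tau_1=ck^2$ there. It follows that

$$
\Delta(X_0)=c+O(\delta),\qquad\Delta(X_0)-\Delta(X_0\setminus i)=2\sigma_i\big(ck^2+O(\delta)\big),
$$

and (7) gives the claim.

(ii) The matrix $t^{-1/2}\mathcal C_{X_0}$ tends to the matrix with rows $\sqrt{2\sigma_i}\,[1,\mathrm i\omega_i,\dots,(\mathrm i\omega_i)^{k-1}]$, where the $\sigma_i$ are the unscaled real parts. This matrix has rank $k$, and removing $x_i$ from the list simply deletes its $i$-th row. By (7), $w_i$ tends to the $i$-th diagonal entry of the orthogonal projector onto its range. These entries add up to $k$. ∎

For example, part (i) applies to the poles $p_j=j^2$ of a truncated diffusion model as $n\to\infty$.

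### C. The gain of each pole

We now let $r$ vary freely with $n$, up to the all-pole case $r=n$.

**Theorem 4.4.** *Let $0<\mu\le1$, and suppose that $\operatorname{Re}p_j\ge\mu\max_l|p_l|$ for all $j$. There is a constant $C_\mu$, depending only on $\mu$, such that for all $2\le r\le n$ and every $j$,*

$$
\exp\Big(-C_\mu\frac{(r-1)^2}n\Big)\le1-\eta_j\le\exp\Big(-\frac\mu{22}\,\frac{(r-1)^2}n\Big).
$$

*Proof.* Normalise $\max_l|p_l|=1$ and take $X=X_0$, so that $M=2n$ and $\|b\|^2\le4n$.

*Upper bound.* Put $\sigma=\operatorname{Re}p_j$, $u_m=q_m^*v_j$ and $T_m=\sum_{i\ge m}|u_i|^2$. Then $T_0=1$ and $T_k=1-\eta_j$. Applying (10), with $m\ge1$ in place of $k$, to $v_j$ gives

$$
2\sigma T_{m+1}\le2\sigma T_m=2a_m\operatorname{Re}(\bar u_mu_{m-1})\le a_m(T_{m-1}-T_{m+1}).
$$

Thus $T_{m+1}\le T_{m-1}/(1+2\sigma/a_m)$. With $a_0:=\|b\|^2$, the identity $A+A^*=bb^*$ gives $T_1=1-2\sigma/a_0\le(1+2\sigma/a_0)^{-1}$. Multiplying these inequalities,

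$$
T_k^2\le T_kT_{k-1}\le\prod_{m=0}^{k-1}(1+2\sigma/a_m)^{-1}.
$$

By (5), $a_1\cdots a_{k-1}$ is a minor of $A$ in an orthonormal basis, so it is at most $s_1(A)\cdots s_{k-1}(A)$. By (6), $s_m(A)\le5n/m$ for $m\le n$. Since $(k-1)!\ge(k/4)^k$, the geometric mean of $a_0,\dots,a_{k-1}$ is at most $20n/k$. The function $y\mapsto\log(1+2\sigma e^{-y})$ is convex and decreasing, so

$$
T_k\le\Big(1+\frac{\mu k}{10n}\Big)^{-k/2}\le e^{-\mu k^2/(22n)}.
$$

*Lower bound.* We build a test function as a product of $k$ factors, each of which meets one constraint at small cost. This idea goes back to Halász's work on power sums; see the account in [13]. Let $\mathcal D=\{s:|s|\le1,\ \operatorname{Re}s\ge\mu\}$, and let $C$ denote constants that depend only on $\mu$.

We claim that for each list $Y$ of $m\ge1$ points of $\mathcal D$ there is $\psi_Y\in\mathcal K_Y$ with

$$
|\psi_Y|\le1\ \text{ on the imaginary axis},\qquad|\psi_Y|\ge e^{-C/m}\ \text{ on }\mathcal D.\tag{16}
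$$

For $m$ below any fixed threshold, we can take $\psi_Y=\mu/(s+x)$ with $x\in Y$. We may therefore assume that $\gamma=\sum_{i\in Y}\sigma_i\ge\mu m$ is large. After a vertical translation by at most one, we may also assume that $\sum_{i\in Y}\sigma_i\omega_i=0$. Define

$$
K(s)=\frac s{2\gamma}\Big(1-\prod_{i\in Y}\frac{s-\bar x_i}{s+x_i}\Big).
$$

Then $K(\infty)=1$, and $|K(\mathrm i\nu)|\le|\nu|/\gamma$ for real $\nu$. For $|\nu|\ge\gamma/2$, put $t=\gamma/\nu\in[-2,2]$. The product in $K(\mathrm i\nu)$ equals $e^{2\mathrm i\vartheta}$, where

$$
\vartheta=\sum_{i\in Y}\arctan\frac{\sigma_i}{\nu+\omega_i}=t+O(|t|^3/\gamma^2).
$$

Since $0<(\sin t)/t\le1-t^2/8$ on $[-2,2]$, for large $\gamma$ we get

$$
|K(\mathrm i\nu)|=|\sin\vartheta|/|t|\le1-t^2/10.
$$

Thus $1-|K(\mathrm i\nu)|^2$ is positive for all real $\nu$ and vanishes at infinity. Let $\psi_Y\in\mathcal K_Y$ be its minimum-phase spectral factor. The bounds on $K$ give

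$$
0\le-\log|\psi_Y(\mathrm i\nu)|^2\le\begin{cases}2\nu^2/\gamma^2,&|\nu|\le\gamma/2,\\ \log(10\nu^2/\gamma^2),&|\nu|>\gamma/2.\end{cases}
$$

The Poisson kernel of any point of the translated set $\mathcal D$ is at most $C/\nu^2$. Poisson's formula therefore gives $-\log|\psi_Y|\le C/\gamma$ on that set, which proves (16).

Now place $p_j$ last in $X$, and split the other $2n-1$ entries into $k$ lists of length at least $n/k$. Let $\psi$ be the product of the corresponding functions $\psi_Y$, and set

$$
f(s)=f_M(s)\,\overline{\psi(-\bar s)}.
$$

By (4), the numerator of $f_M$ cancels the denominator of the second factor. Hence $f\in\mathcal K_X$, $\|f\|_2\le1$, and $f$ has relative degree at least $k+1$.

Write $f=\sum_i\bar y_if_i=y^*(sI+A)^{-1}b$. Then $\|y\|\le1$ and $y^*A^mb=0$ for $m<k$, so $Qy=y$. Since $|f_M(\mathrm i\nu)|^2/(2\pi)$ is the Poisson kernel of $\bar p_j$, we have $|y_M|=|\psi(\bar p_j)|$. Consequently,

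$$
1-\eta_j=\|Qv_j\|^2\ge|y_M|^2\ge e^{-2Ck^2/n}.\qquad∎
$$

**Remark 4.2.** For fixed $\mu$ and $n\to\infty$, the gains tend to zero if and only if $r/\sqrt n\to0$. They tend to one if and only if $r/\sqrt n\to\infty$. These statements concern ratios of asymptotic variances, with $N\to\infty$ and then $h\to0$ taken first. The variances themselves may be large for high-order systems.

## V. Example

The Rao–Garnier benchmark used in [1] is

$$
G_0(s)=\frac{-6400s+1600}{(s^2+s+4)(s^2+4s+400)}.
$$

It has relative degree three, and its poles are $-0.5\pm\mathrm i\sqrt{3.75}$ and $-2\pm\mathrm i\sqrt{396}$. For $r=3$, formula (15) gives $\Delta(X_0)/4=34980$. Removing one slow entry gives $32761$, and removing one fast entry gives $18784$. Table I shows the resulting gains. They refer to a white input, whereas the experiments on this system in [1] use other inputs.

**Table I.** Gains for the Rao–Garnier system, with white input and $h\to0$.

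| Enforced relative degree | Each slow pole | Each fast pole | $\Gamma$ | Range in (14) |
|---|---|---|---|---|
| 2 | 0.050 | 0.200 | 0.500 | $1/2$ |
| 3 | 0.063 | 0.463 | 1.053 | $[1,2]$ |

The correct relative degree nearly halves the variance of the fast poles and changes that of the slow poles little. This is consistent with the high-frequency improvement reported in [1].

## VI. Conclusions

We have quantified how much a known relative degree improves the estimated poles under white input and fast sampling. The total gain is exactly $1/2$ for $r=2$, and it lies between $(r-1)/8$ and $(r-1)^2$ for every order. For well damped poles of comparable size, each variance is multiplied by $\exp(-\Theta(r^2/n))$.

The growth rates are optimal, but the best constants in (13) are determined only up to a factor of four below and two above. We have not proved that the sharper bounds (14) extend to complex poles when $r\ge4$. Coloured inputs and slow sampling are also not covered.
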